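# A Minimax Theorem for Shared Representations in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax multi-task learning (MTL) picks a representation before an adversary weights the tasks, whereas classical MTL sees the weights first. We ask how many extra features compensate for moving first. Suppose that every weighting of the tasks admits $k$ features with mean risk at most $\gamma$. When risk is measured in an arbitrary norm, we prove that a single set of $2k^2$ features has risk at most $5\gamma$ on every task, regardless of the number of tasks and the ambient dimension. Order $k^2$ features are necessary for any constant factor. More generally, the worst factor with $n\ge 2k$ features is of order $1+k/\sqrt n$, up to the square root of a logarithm. For squared loss with condition number $\kappa$, the number of features needed for a factor $1+\varepsilon$ is $k+\kappa k/\varepsilon$, to within an additive $2\kappa$. For hinge loss with unconstrained weights, no function of $k$ suffices. The upper bounds extend to $\ell_p$ MTL and $\alpha$-minimax MTL.

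## 1 Introduction

A shared representation is usually built before anyone knows which tasks will use it most. Classical MTL sets this difficulty aside by fixing a distribution over tasks and minimizing the mean risk [2, 4]. Mehta, Lee, and Gray [15] instead let an adversary choose the distribution, and so arrived at minimax MTL. In their objective the learner moves first. Since the set of $k$-dimensional representations is not convex, the order of play can matter.

Consider a forecasting service that computes $k$ features and fits a linear predictor on them for each client. An audit finds that, for any mix of clients it proposes, retraining the features on that mix gives a small average error. The service would like to conclude that one modest set of features serves every client. Known results offer three partial answers:

- The service can randomize. A mixture of $k$-dimensional representations is good for each client in expectation. The advantage of mixing is studied by Uzan and Weinberger [22] and by Hu et al. [10].
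- With $T$ clients, it can concatenate $O(\log T)$ draws from the mixture, as in boosting and derandomization [8, 16]. The number of features then grows with the number of clients.
- If each risk is affine in the orthogonal projection onto the features, $k+O(\sqrt T)$ features lose nothing, by a theorem of Tantipongpipat et al. [21]. This also grows with $T$, and it does not cover general norms or task-specific covariances.

This work determines how large a single representation must be when the number of tasks is unlimited. The answer is linear in $k$, quadratic in $k$, or infinite, depending on the loss.

**Contributions.** The main contribution is Theorem 1, a minimax theorem for risks measured in any norm, with nearly matching upper and lower bounds. To our knowledge, neither the sufficiency nor the necessity of order $k^2$ features was known. Second, Theorem 2 gives the tradeoff for squared loss with task-specific covariances, including its leading constant, and a convex program that attains it. Third, Theorem 3 shows that hinge loss admits a minimax theorem with a bound on the weights, and none without.

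The next section defines the duality gap and proves the upper bounds for norms. Section 3 treats the other losses and the loss-compositional paradigm of [15]. Section 4 constructs the hard instances, and Section 5 lists what remains open.

## 2 The duality gap of minimax MTL

Predictors are elements of a real vector space $X$. Each task $t\in[T]$ has a risk $R_t:X\to[0,\infty)$, which may be true or empirical. A representation is a finite-dimensional subspace $V$, and $R_t(V):=\inf_{v\in V}R_t(v)$. Concatenating features corresponds to adding subspaces. In $\mathbb R^d$ we write $|\cdot|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto $V$.

**Learner first.** The value of minimax MTL with $n$ features is
$$M_n:=\inf_{\dim U\le n}\ \max_{t\in[T]}R_t(U).$$

**Adversary first.** The value of classical MTL with $k$ features, under the least favorable distribution $\pi$ on $[T]$, is
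$$A_k:=\sup_\pi\ \inf_{\dim V\le k}\ \sum_t\pi_tR_t(V).$$

Clearly $A_k\le M_k$. We seek inequalities in the other direction, with $n\ge k\ge1$.

### 2.1 Randomized representations

If a random subspace $V$ of dimension at most $k$ satisfies
$$\mathsf E\,R_t(V)\le\gamma\quad\text{for all }t\in[T],\tag{1}$$
then $A_k\le\gamma$. Conversely, for each $\gamma>A_k$, some finitely supported $V$ satisfies (1). Otherwise the convex hull of the vectors $(R_t(V))_{t\in[T]}$ would miss the open set $\{z:\max_tz_t<\gamma\}$. A separating hyperplane would then give a distribution $\pi$ with $\sum_t\pi_tR_t(V)\ge\gamma$ for every $V$.

Our problem is therefore to replace a random subspace by a fixed one. Under (1), a draw of $V$ has risk above $2\gamma$ on a given task with probability at most $1/2$. Independent draws and a union bound yield the standard estimate
$$M_n\le2A_k\quad\text{for }n=k(1+\lfloor\log_2T\rfloor).\tag{2}$$

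### 2.2 A minimax theorem for norm losses

In this subsection $X$ is a normed space and $R_t(v)=\|w_t-v\|$ for targets $w_t\in X$. For tasks with a common input distribution, this covers absolute loss, root mean square error, $L_p$ error, and the worst error over inputs.

Here $M_n$ is the Kolmogorov width of the set of targets [17], and $A_k$ is its largest average width. Average widths are an established source of lower bounds on Kolmogorov widths; see Ismagilov [11] and Malykhin [14]. Our question also measures how much that method can lose.

Let $G(k,n)$ be the least constant such that $M_n\le G(k,n)A_k$ for every normed space and every finite set of targets.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge2k$ and with $r:=1+k^2/n$,*
$$c\sqrt{\frac{r}{\log(2r)}}\ \le\ G(k,n)\ \le\ 8\sqrt r .$$
*Moreover, $G(k,2k^2)\le5$ and $\lim_{n\to\infty}G(k,n)=2$ for every $k$.*

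Thus the gap stays bounded exactly when $n=\Omega(k^2)$. In contrast with (2), the number of tasks does not appear. Varadarajan et al. [23] round a related relaxation in Euclidean space without adding dimensions, but lose a factor $O(\sqrt{\log T})$.

The idea of the upper bound is to avoid a union bound over tasks. We show that a few draws of $V$ approximate a fresh draw well, uniformly over that whole subspace. Each target is then reached by way of the fresh draw. The uniformity comes from the following lemma, which combines the optimal designs of Kiefer and Wolfowitz [13] with Barvinok's use of tensor powers [3]. For an integer $b\ge1$, put $D:=\binom{k+b-1}{b}$.

**Lemma 1.** *Let $s$ be a seminorm on a space $V$ of dimension at most $k$. There is a finitely supported probability measure $\mu$ on $\{s\le1\}$ such that every seminorm $q$ vanishing on $\ker s$ satisfies*
$$q(v)^{2b}\le D\,s(v)^{2b}\int q^{2b}\,d\mu\quad\text{for all }v\in V.$$

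*Proof.* The case $s=0$ is trivial. Otherwise, pass to $V/\ker s$, so that $s$ is a norm. Let $\Phi(u)$ be the vector of all degree-$b$ monomials in the coordinates of $u$. It has at most $D$ entries.

As $\mu$ varies, the matrices $\Gamma=\int\Phi\Phi^\top d\mu$ form the convex hull of a compact set. Some are positive definite, because no nonzero polynomial vanishes on a ball. Choose $\mu$ to maximize $\det\Gamma$. For $s(v)\le1$, differentiating $\log\det\Gamma$ along $(1-\lambda)\mu+\lambda\delta_v$ at $\lambda=0$ gives $\Phi(v)^\top\Gamma^{-1}\Phi(v)\le D$.

By Cauchy–Schwarz, every homogeneous polynomial $p$ of degree $b$ then satisfies $p(v)^2\le D\int p^2d\mu$. Take $p=f^b$, where $f$ is a linear functional with $|f|\le q$ and $f(v)=q(v)$. Homogeneity extends the conclusion to all $v$. ∎

**Lemma 2.** *Let $V$ be a finitely supported random subspace of $X$, of dimension at most $k$. There are $V_1,\dots,V_{2b}$ in its support whose sum $U$ satisfies*
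$$\operatorname{dist}(w,U)\le\bigl(1+2D^{1/(2b)}\bigr)\,\mathsf E\operatorname{dist}(w,V)\quad\text{for all }w\in X.$$

*Proof.* The function $s(x):=\mathsf E\operatorname{dist}(x,V)$ is a seminorm with $s\le\|\cdot\|$. Let $V_1,\dots,V_{2b}$ be independent copies of $V$, let $U$ be their sum, and put $q_U:=\operatorname{dist}(\cdot,U)$. A vector in $\ker s$ lies in every subspace of the support, so $q_U$ vanishes on $\ker s$. By independence, each fixed $u$ satisfies
$$\mathsf E_U\,q_U(u)^{2b}\le\mathsf E\prod_{i=1}^{2b}\operatorname{dist}(u,V_i)=s(u)^{2b}.\tag{3}$$

Let $L(V,U)$ be the least $L\ge0$ such that $q_U\le Ls$ on $V$. For fixed $V$, the measure in Lemma 1 does not depend on $U$. Hence (3) gives $\mathsf E_U L(V,U)^{2b}\le D$. By Jensen's inequality, we can fix $U$ with
$$\mathsf E_V L(V,U)\le D^{1/(2b)}.$$

Now take any $w\in X$. Let $v$ be a nearest point to $w$ in $V$, at distance $\rho_V$. Then $s(v)\le s(w)+\rho_V$ and $q_U(w)\le\rho_V+L(V,U)s(v)$. Therefore
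$$q_U(w)+s(w)\le\bigl(1+L(V,U)\bigr)\bigl(s(w)+\rho_V\bigr).$$
Take square roots, average over $V$, and apply Cauchy–Schwarz. Since $\mathsf E\rho_V=s(w)$, we obtain
$$q_U(w)+s(w)\le\bigl(1+D^{1/(2b)}\bigr)\cdot2s(w).\qquad∎$$

The two upper bounds in Theorem 1 now follow from (1) and Lemma 2. For $b=\lfloor n/(2k)\rfloor\ge n/(4k)$ we have $D^{1/b}\le e(1+k/b)\le4er$, and $1+4\sqrt{er}\le8\sqrt r$. For $b=k$ we have $D\le4^k$, which gives the factor $5$.

Lemma 2 only concatenates representations from the mixture. These bounds therefore also hold when $A_k$ is defined over a restricted family, such as the feature maps of one network architecture, and $U$ must be a sum of $2b$ members of that family. In particular, the targets may be noisy labels that lie outside the class of predictors.

**The limiting constant.** We next show that $\lim_nG(k,n)\le2$. The limit exists because $G$ is nonincreasing in $n$. Scale so that (1) holds with $\gamma=1$, and fix $\varepsilon\in(0,1]$. Lemma 2 gives a subspace $U_0$ of dimension at most $2k^2$ within distance $5$ of every target. Work in $X/U_0$, where $\|w_t\|\le5$ and (1) still holds.

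Let $F$ be a maximal set of targets with pairwise distances greater than $2+4\varepsilon$. Some $V$ has average distance at most $1$ to the members of $F$. By Markov's inequality, at least $\varepsilon|F|/2$ of them lie within $1+\varepsilon$ of $V$. Their nearest points in $V$ have norm at most $7$ and are more than $2\varepsilon$ apart. Comparing volumes gives
$$|F|\le(2/\varepsilon)(1+7/\varepsilon)^k.$$
Adjoining $F$ to $U_0$ yields a subspace within $2+4\varepsilon$ of every target, of dimension bounded in terms of $k$ and $\varepsilon$.

The lower bounds in Theorem 1 are proved in Section 4.

## 3 Other losses and the loss-compositional paradigm

We turn to the two losses used in [15], with linear predictors in $X=\mathbb R^d$.

**Squared loss.** Call a differentiable risk $R\ge0$ *$\kappa$-conditioned* if, after multiplying $R$ by a positive constant, both $R-|\cdot|^2$ and $\kappa|\cdot|^2-R$ are convex. This holds for the regression risk
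$$R_t(v)=(v-w_t)^\top\Sigma_t(v-w_t)+\sigma_t^2$$
whenever $\Sigma_t$ has condition number at most $\kappa$. The matrices $\Sigma_t$ may differ across tasks. Let $G_\kappa(k,n)$ be the least constant such that $M_n\le G_\kappa(k,n)A_k$ for all finite families of $\kappa$-conditioned risks.

**Theorem 2.** *For all $n\ge k$ and $\kappa\ge1$,*
$$1+\frac{\kappa k}{n+1-k}\cdot\frac{n+3}{n+1+2\kappa}\ \le\ G_\kappa(k,n)\ \le\ 1+\frac{\kappa k}{n+1-k}.$$
*The lower bound holds already for noiseless linear regression.*

The left side is at least $1+\kappa k/(n-k+2\kappa)$. Hence the least $n\ge k$ that guarantees a factor $1+\varepsilon$ lies between $k+\kappa k/\varepsilon-2\kappa$ and $k+\kappa k/\varepsilon$.

For $\kappa=1$ the upper bound is a folklore eigenvalue rounding. Rank inflation governed by a condition number is also familiar from greedy methods for a single smooth objective [19]. Here one subspace serves all tasks at once, and the constant is asymptotically exact.

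For the proof, let $\mathcal F_k:=\{P:0\preceq P\preceq I,\ \operatorname{tr}P\le k\}$. Normalize $R$ as in the definition, and put
$$\widetilde R(P):=\inf_{v\in\operatorname{range}P}\bigl\{R(v)-|v|^2+v^\top P^+v\bigr\},$$
where $P^+$ is the pseudoinverse. For an unnormalized risk, undo the scaling afterwards. This is a matrix perspective relaxation of the kind used in [2, 5, 7].

The function $v^\top P^+v$, taken to be $+\infty$ off the range of $P$, equals $\sup_y\{2\langle y,v\rangle-y^\top Py\}$. It is therefore jointly convex in $(v,P)$, and so $\widetilde R$ is convex. Since $\widetilde R(P_V)=R(V)$, we have
$$\widetilde R(\mathsf EP_V)\le\mathsf E\,R(V).\tag{4}$$

**Lemma 3.** *Let $P\in\mathcal F_k$, let $n\ge k$, and let $U$ be spanned by $\min(n,d)$ leading eigenvectors of $P$. Every $\kappa$-conditioned risk satisfies*
$$R(U)\le\Bigl(1+\frac{\kappa k}{n+1-k}\Bigr)\widetilde R(P).$$

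*Proof.* Smoothness gives $0\le R(v-z)\le R(v)-\langle\nabla R(v),z\rangle+\kappa|z|^2$ for all $z$. Minimizing the right side over $z$ shows that $|\nabla R(v)|^2\le4\kappa R(v)$. Consequently,
$$R(v-z)\le\bigl(\sqrt{R(v)}+\sqrt\kappa\,|z|\bigr)^2.$$

Take $v\in\operatorname{range}P$ and $z=v-P_Uv$. All eigenvalues of $P$ are at most $1$, and those on $U^\perp$ are at most $\theta:=k/(n+1)$. Thus $v^\top P^+v-|v|^2\ge\frac{1-\theta}{\theta}|z|^2$. By Cauchy–Schwarz,
$$R(P_Uv)\le\Bigl(1+\frac{\kappa\theta}{1-\theta}\Bigr)\Bigl(R(v)+\frac{1-\theta}{\theta}|z|^2\Bigr).$$
Combine the last two inequalities and take the infimum over $v$. ∎

The upper bound in Theorem 2 follows from (1), (4), and Lemma 3 with $P=\mathsf EP_V$.

**Hinge loss.** Now let $R_t(v)=\mathsf E\max\{0,1-y\langle v,x\rangle\}$, where $(x,y)$ is drawn from task $t$, $|x|\le1$, and $y=\pm1$. Kamath, Montasser, and Srebro [12] study related separations between deterministic and probabilistic dimension.

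**Theorem 3.** *(a) If predictors are constrained to $|v|\le\tau$ in both $M_n$ and $A_k$, then*
$$M_n\le A_k+\tau\sqrt{k/(n+1)}.$$
*(b) Without the constraint, for every $n$ and every $\eta\in(0,1)$ there are tasks with a common input distribution for which $A_1\le2\eta$ and $M_n\ge1-\eta$.*

For (a), take $V$ as in (1), and let $U$ be spanned by $\min(n,d)$ leading eigenvectors of $\mathsf EP_V$. Fix a task, let $v_V$ be its best constrained predictor in $V$, and put $\bar v:=\mathsf Ev_V$. By convexity, $R_t(\bar v)\le\gamma$ and $|\bar v|\le\tau$. Every unit vector $u\perp U$ satisfies
$$\langle u,\bar v\rangle\le\tau\,\mathsf E|P_Vu|\le\tau\bigl(u^\top(\mathsf EP_V)u\bigr)^{1/2}\le\tau\sqrt{k/(n+1)}.$$
Since $R_t$ is $1$-Lipschitz, the predictor $P_U\bar v$ proves the claim. Part (b) is proved in Section 4.

**Other compositions.** The paradigm of [15] replaces the maximum by a function $\phi$ of the risk vector $\mathbf R(V)=(R_t(V))_t$. Its main instances have the form $\phi(z)=\max_{\pi\in\Pi}\langle\pi,z\rangle$ for a compact convex set $\Pi\subset\mathbb R_+^T$:

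- For $\ell_p$ MTL, $\Pi$ is the nonnegative part of the dual unit ball.
- For $\alpha$-minimax MTL, $\Pi=\{\pi:0\le\pi_t\le1/\alpha,\ \sum_t\pi_t\le1\}$.

A bilinear function on a product of two finite-dimensional convex sets, one of them compact, has no duality gap [20]. Hence
$$\max_{\pi\in\Pi}\ \inf_{\dim V\le k}\langle\pi,\mathbf R(V)\rangle=\inf_{\text{random }V}\phi\bigl(\mathsf E\,\mathbf R(V)\bigr).\tag{5}$$
Lemmas 2 and 3 bound each coordinate of $\mathbf R(U)$ separately, and $\phi$ is monotone and homogeneous. Their factors therefore also bound the ratio of $\inf_U\phi(\mathbf R(U))$ to (5).

For $\kappa$-conditioned risks the procedure is explicit. Minimize the convex function $\phi(\widetilde R_1(P),\dots,\widetilde R_T(P))$ over $\mathcal F_k$, and keep $k+\lfloor\kappa k/\varepsilon\rfloor$ leading eigenvectors. The objective value of the resulting subspace is at most $1+\varepsilon$ times (5), and hence at most $1+\varepsilon$ times that of the best $k$-dimensional representation. For bounded risks in general, a near-optimal mixture for the maximum can be computed from a weighted MTL solver by multiplicative weights [6, 8].

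## 4 Hard instances

Four constructions complete the proofs:

- *Random blocks* give the main lower bound in Theorem 1.
- *Signed lines* give $G(k,n)\ge2$.
- *The sphere* gives the lower bound in Theorem 2.
- *Forbidden coordinates* give Theorem 3(b).

**Random blocks.** We use a random norm, in the spirit of Gluskin [9]. There are many candidate representations, and each task is close to all but $h$ of them. We will show that a subspace serving every task well must have dimension greater than $hk/2$, even if it is unrelated to the candidates.

Let $g\ge2$ and $h\ge1$ be integers satisfying
$$g^2\bigl(h\log(eg)+\log k\bigr)\le c_0k,\tag{6}$$
where $c_0\le1/64$ is a small absolute constant. Put $\delta:=1/g$, $N:=gh$, and $d:=Nk$. By (6), $k\ge64$ and $N\le k$. Split $\mathbb R^d$ into coordinate blocks $V_1,\dots,V_N$ of dimension $k$, with projections $P_1,\dots,P_N$.

For each $S\subset[N]$ of size $N-h$, create $K:=2k^5$ tasks of *type* $S$. Then
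$$T=K\binom Nh\le2k^5(eg)^h.$$
Each task $t$ receives a vector $a_t\in\{\pm k^{-1/2}\}^d$, so that $|P_ia_t|=1$. Say that $t$ is *$\eta$-typical* for a $d\times d$ matrix $B$ if, for all $i\in[N]$ and all $t'\ne t$,
$$\Bigl|\langle Ba_t,P_ia_t\rangle-\frac{\operatorname{tr}(P_iB)}k\Bigr|\le\eta
\qquad\text{and}\qquad|\langle Ba_t,P_ia_{t'}\rangle|\le\eta.\tag{7}$$

**Lemma 4.** *The vectors $a_t$ can be chosen so that, for every type $S$ and every $B$ with $\|B\|_{\rm op}\le2$, some task of type $S$ is $\delta$-typical for $B$.*

*Proof.* Draw the $a_t$ independently and uniformly, and first fix $S$ and $B$. The Hanson–Wright inequality [18] states that a uniform sign vector $\sigma$ and any square matrix $H$ satisfy
$$\Pr\{|\sigma^\top H\sigma-\operatorname{tr}H|>u\}\le2\exp\bigl(-c'\min\{u^2/\|H\|_F^2,\ u/\|H\|_{\rm op}\}\bigr),$$
with $c'>0$ absolute. Apply it to the first inequality in (7), with $H=P_iB$, $\|H\|_{\rm op}\le2$, and $\|H\|_F^2\le4k$. Apply Hoeffding's inequality to the second, using $|B^\top P_ia_{t'}|\le2$.

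It follows that, conditionally on all vectors other than $a_t$, each inequality in (7) with $\eta=\delta/2$ fails with probability at most $2e^{-c_1\delta^2k}$, for an absolute $c_1>0$. Task $t$ has $TN$ inequalities. If $c_0\le c_1/7$, then (6) bounds their total conditional failure probability by
$$2TNe^{-c_1\delta^2k}\le4k^6(eg)^he^{-c_1k/g^2}\le1/16.$$

Call $t$ *left-bad* if one of its failing inequalities involves only $a_1,\dots,a_t$. Call it *right-bad* if one involves some $a_{t'}$ with $t'>t$. Revealing the vectors in increasing order shows that any prescribed $K/2$ tasks are all left-bad with probability at most $16^{-K/2}$. Revealing them in decreasing order gives the same bound for right-bad tasks.

If no task of type $S$ is $(\delta/2)$-typical, then at least half of them are left-bad or at least half are right-bad. This has probability at most $2\cdot2^K\cdot16^{-K/2}=2^{1-K}$.

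It remains to make the conclusion uniform in $B$. Changing $B$ by $\delta/(4N)$ in operator norm changes each left side of (7) by at most $(\sqrt N+1)\delta/(4N)\le\delta/2$. The ball $\|B\|_{\rm op}\le2$ has a $\delta/(4N)$-net of size at most
$$(1+16Ng)^{d^2}\le(17k^2)^{k^4}\le2^{k^5}.$$
A union bound over the net and the types gives failure probability at most $2^{k^5+N+1-K}<1$. ∎

Fix such vectors. For a task $t$ of type $S_t$, define the target
$$w_t:=\frac1{|S_t|}\sum_{i\in S_t}P_ia_t .$$
Let the input domain $\mathcal X$ consist of all $x\in\mathbb R^d$ such that
$$|x|\le2\sqrt N,\qquad|\langle x,w_t\rangle|\le2,\qquad|\langle x,w_t-P_ia_t\rangle|\le2\delta\quad\text{for all }t\text{ and }i\in S_t.$$
This is a compact neighborhood of the origin. The worst error over inputs, $\|z\|:=\max_{x\in\mathcal X}|\langle x,z\rangle|$, is therefore a norm.

By construction, $\operatorname{dist}(w_t,V_i)$ is at most $2\delta$ for $i\in S_t$ and at most $2$ otherwise. A uniformly random block gives
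$$A_k\le2\delta+2h/N=4\delta.$$

Now let $U$ be any subspace with $\dim U\le hk/2$, and put $Q:=I-P_U$. The nonnegative numbers $\operatorname{tr}(P_iP_U)$ sum to $\dim U$, so at most $h$ of them exceed $k/2$. Choose a type $S$ with $\operatorname{tr}(P_iQ)\ge k/2$ for all $i\in S$, and set
$$B:=Q\sum_{i\in S}\frac{k}{\operatorname{tr}(P_iQ)}\,P_i .$$
Then $\|B\|_{\rm op}\le2$, and $\operatorname{tr}(P_iB)=k$ for $i\in S$.

Let $t$ be a task of type $S$ that is $\delta$-typical for $B$, and put $x:=Ba_t$. Then $|x|\le2\sqrt N$. By (7), the numbers $\langle x,P_ia_t\rangle$ for $i\in S$ lie in $[1-\delta,1+\delta]$. For every other task, all the numbers $\langle x,P_ia_{t'}\rangle$ lie in $[-\delta,\delta]$. Hence $x\in\mathcal X$. Since $x\perp U$,
$$\operatorname{dist}(w_t,U)\ge\langle x,w_t\rangle\ge1-\delta.$$
We have shown that, under (6),
$$G(k,n)\ge(g-1)/4\quad\text{whenever }n\le hk/2.\tag{8}$$

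To deduce the lower bound in Theorem 1, take $h:=\lceil2n/k\rceil$ and $y:=k/h$, so that $(r-1)/3\le y\le r$. If $y$ is below a large absolute constant, the bound follows from $G(k,n)\ge2$, proved next. Otherwise take $g:=\lfloor\sqrt{c_0y/(2\log y)}\rfloor$. Then $\log(eg)\le\log y$ and $\log k=\log h+\log y\le h\log y$. Thus (6) holds, and (8) gives $G(k,n)\ge c\sqrt{r/\log(2r)}$.

The construction also shows where (2) stops being optimal. Fix a factor $G_0\ge5$, let $k$ be large, and allow $T\ge k^6$ tasks. We may take $g=\lceil4G_0\rceil+2$ and $h$ a small constant multiple of $\min\{k,\log T\}$. Together with (2) and Theorem 1, this shows that the worst-case dimension needed for the factor $G_0$ is
$$\Theta\bigl(k\min\{k,\log T\}\bigr),$$
with constants depending only on $G_0$.

**Signed lines.** Fix $n$ and $\varepsilon\in(0,1/2)$, and put $\theta:=\varepsilon^2/(40\cdot5^n)$. Choose $N$ with $5^n/\theta\le\varepsilon N$ and $2^{-N/2}\le\theta$. Tasks are the vectors $\sigma\in\{-1,0,1\}^N$ with at most $\varepsilon N$ zeros. Let $X$ have a basis consisting of $e_1,\dots,e_N$ and the targets $w_\sigma$. In these coordinates, define
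$$f_\sigma(z):=\sum_i\sigma_iz_i+2z_\sigma,\qquad\|z\|:=\varepsilon\|z\|_1+\max_\sigma|f_\sigma(z)|.$$
If $\sigma_i\ne0$, then $\|w_\sigma-\sigma_ie_i\|=1+2\varepsilon$. Also $\|w_\sigma\|=2+\varepsilon$. A uniformly random line $\mathbb Re_i$ therefore gives $A_k\le A_1\le1+5\varepsilon$.

Given $U$ of dimension at most $n$, take a $1/2$-net of its $\ell_1$ unit sphere with at most $5^n$ points. Set $\sigma_i=0$ if $|z_i|>\theta$ for some net point $z$. This affects at most $\varepsilon N$ indices. Choose the other $\sigma_i$ as independent uniform signs. Each net point then satisfies
$$\mathsf Ef_\sigma(z)^2\le2\theta+8\cdot2^{-N/2}\le10\theta.$$
Summing over the net shows that some $\sigma$ has $|f_\sigma|\le\varepsilon/2$ on the whole net. Hence $|f_\sigma(z)|\le\varepsilon\|z\|_1$ on $U$, and every $z\in U$ satisfies
$$\|w_\sigma-z\|\ge\varepsilon(\|z\|_1-1)+2-\varepsilon\|z\|_1=2-\varepsilon.$$
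Letting $\varepsilon\to0$ gives $G(k,n)\ge2$. This completes the proof of Theorem 1. ∎

**The sphere.** Let $d=n+1$. For a unit vector $w\in\mathbb R^d$, consider the noiseless regression task
$$R_w(v):=|v-w|^2+(\kappa-1)\langle v-w,w\rangle^2.$$
Its minimizer in a subspace $V$ is a multiple of $P_Vw$. Writing $\beta:=|P_Vw|^2$, we find
$$R_w(V)=\min_\lambda\bigl\{\lambda^2(1-\beta)+\kappa(1-\lambda\sqrt\beta)^2\bigr\}=\kappa\Bigl(1-\frac{\kappa\beta}{1+(\kappa-1)\beta}\Bigr).$$
Let the tasks form a finite net of the sphere. Every subspace of dimension at most $n$ is orthogonal to some unit vector, so $M_n\to\kappa$ as the mesh tends to zero.

For a uniformly random $k$-dimensional $V$, the variable $\beta$ has the $\mathrm{Beta}(k/2,(d-k)/2)$ law. Thus $\mathsf E\beta=k/d$ and $\mathsf E\beta^2=k(k+2)/(d(d+2))$. By Cauchy–Schwarz,
$$\mathsf E\frac{\kappa\beta}{1+(\kappa-1)\beta}\ \ge\ \frac{\kappa(\mathsf E\beta)^2}{\mathsf E\beta+(\kappa-1)\mathsf E\beta^2}=\frac{\kappa k/d}{1+(\kappa-1)\frac{k+2}{d+2}}=:\zeta.$$
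Hence $A_k\le\kappa(1-\zeta)$, and
$$G_\kappa(k,n)\ge\frac1{1-\zeta}=1+\frac{\kappa k}{d-k}\cdot\frac{d+2}{d+2\kappa}.$$
This completes the proof of Theorem 2. ∎

**Forbidden coordinates.** We adapt the usual integrality gap for set cover. Let $d=\lceil n/\eta\rceil$. The input equals $x_0:=\frac{\eta}{2d^2}(1,\dots,1)$ with probability $1-\eta$, and equals each of $\pm e_i$ with probability $\eta/(2d)$. There is one task for each $J\subset[d]$ of size $n$. It labels $-e_i$ by $-1$ when $i\notin J$, and labels every other input by $+1$.

For $i\notin J$, the predictor $(2d^2/\eta)e_i$ has risk at most $\eta$. The zero predictor has risk $1$. A uniformly random coordinate line therefore gives $A_1\le\eta+n/d\le2\eta$.

Let $U$ have dimension $n$. In a $d\times n$ basis matrix for $U$, choose a set $J$ of $n$ rows with largest absolute determinant. By Cramer's rule, every $v\in U$ satisfies $|v_i|\le\sum_{j\in J}|v_j|$ for all $i$. Put $\xi:=\frac{\eta}{2d}\sum_{j\in J}|v_j|$, so that $\langle v,x_0\rangle\le\xi$.

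On task $J$, the losses at $e_j$ and $-e_j$ sum to at least $|v_j|$ for each $j\in J$. Therefore
$$R_J(v)\ge(1-\eta)(1-\xi)+\xi\ge1-\eta.$$
This completes the proof of Theorem 3. ∎

## 5 Discussion

We have measured, in features, the cost of choosing a representation before the task weights are known. The cost is linear for well-conditioned squared loss, quadratic for general norms, and unbounded for unconstrained hinge loss. For norms, concatenating $2k$ suitably chosen $k$-dimensional representations serves any number of tasks, and in the worst case no other construction does better by more than a constant factor in dimension.

Three questions remain. First, the bounds in Theorem 1 differ by a factor of order $\sqrt{\log(2r)}$, which resembles the logarithmic gap between random constructions and Alon's bound for perturbed identity matrices [1]. Second, our quadratic lower bound uses the worst error over inputs. For absolute loss we prove that $O(k^2)$ features suffice, but we do not know whether that many are needed. Third, our results compare optimal values of given risks. We have not studied how many examples are needed to learn the enlarged representation.
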